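# A Direct Proof of the Generalization Bounds for Adversarial Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial metric learning fits a distance that should stay accurate when both members of a pair are perturbed. The main result of Wen et al. (2023) is a high-probability bound of order $n^{-1/2}$, up to logarithms, on the generalization error of linear and deep models. This paper gives a direct proof of that result. For linear models it suffices to delete the small columns of the weight matrix and round the others, and all logarithms in the complexity term disappear. For deep models, one sampling step per layer gives a bound that is independent of the width and saves a factor of the depth. The printed formulas are false as they stand, so we give counterexamples and prove the corrected statements.

## 1 Introduction

The adversarial loss of a learned metric is a maximum over two perturbations, and this maximum obstructs the usual contraction arguments. Wen et al. (2023) replace each training point by exponentially many perturbed copies, and then cover the hypothesis class in the supremum norm on the enlarged sample. This yields their $n^{-1/2}$ bound, stated as their Theorem 3 for linear models and their Theorem 5 for deep models.

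The hard part of that route is the supremum-norm estimate on the enlarged sample. Neither model needs it. The contributions are as follows.

- **Linear models.** A one-paragraph covering argument and Dudley's integral give a bound of order $\sqrt{d/n}$ in every output dimension. The perturbation ball is never discretized. A two-line contraction argument recovers the dimension-free bound for negligible perturbations.
- **Deep models.** We prove a width-free $L_2$ covering bound and pass it through the maximum by counting. This part is longer, and it uses one general theorem beyond textbook material, due to Rudelson and Vershynin (2006).
- **The statements.** Section 3.2 lists the corrections that the printed formulas need, and Section 5 gives counterexamples. No result of Wen et al. is used. Their separate optimistic bound for smooth losses is not treated.

| Model | Reference | Analysis tool | Learning bound |
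|---|---|---|---|
| Linear and deep | Wen et al. (2023) | Sup-norm cover of an enlarged sample | $\widetilde O(n^{-1/2})$ |
| Deep | Xiao et al. (2026) | Net of all weights | $\widetilde O(n^{-1/2})$, polynomial in width |
| Deep, no adversary | Shamir (2026) | Neuron sampling | $\widetilde O(n^{-1/4})$, width-free |
| Linear | Theorem 2 | Net of large columns | $O(n^{-1/2})$ |
| Deep | Theorem 4 | Multilevel neuron sampling | $\widetilde O(n^{-1/2})$, width-free |

Table 1: The closest analyses.

## 2 Related Work

**Adversarial Metric Learning.** Wen et al. (2023) adapt the perturbation nets of Mustafa et al. (2022) to pairs, and their linear covering estimate has the form of Zhang's (2002) bound. Their appendix was not available to us, so our comparisons are with the chain of statements in their main text. The reduction from all pairs to disjoint pairs is due to Hoeffding (1963). Cao et al. (2016) used it in metric learning.

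**Adversarial Generalization.** A net of weights controls all perturbations at once. This idea appears in Awasthi et al. (2020), Zou and Liu (2023) and Xiao et al. (2026). Such nets pay for the number of parameters, which Xiao et al. (2024) avoid under entrywise $\ell_1$ constraints. Our linear proof combines the idea with the thresholding step familiar from sparse approximation. Sabato and Tishby (2012) bound the fat-shattering dimension of a maximum with a polylogarithmic loss. Our Lemma 4 loses a single logarithm.

**Width-Free Network Bounds.** The closest work is Shamir (2026). It samples neurons, covers clipped activations, and carries an unrecorded matrix from layer to layer. At scale $\upsilon$ it obtains entropy of order $\upsilon^{-4}$, up to logarithms, with the same sum over adjacent layers as our Theorem 3. Our proof shares that structure. It reaches $\upsilon^{-2}$, at the price of a squared depth factor, by sampling successive corrections to each neuron. Daniely and Granot (2024) sampled such corrections for two-layer networks. The underlying sampling method is Maurey's [Pisier, 1981], and Lemma 3 is essentially Talagrand's (2014) chaining of an ellipsoid.

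## 3 Preliminaries

### 3.1 Notations

The letter $C$ denotes absolute constants, and $p^*$ is the exponent conjugate to $p$. We write $\|\cdot\|_\sigma$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For a finitely supported probability $\mu$, the norm $\|\cdot\|_\mu$ is the $L_2(\mu)$ norm of scalar or vector functions. Covering numbers at scale $\upsilon$ are $\mathcal N(\mathcal H,\upsilon,\mu)$ in this norm and $\mathcal N_\infty(\mathcal H,\upsilon)$ in the supremum norm. Centers need not lie in the class.

For $\mathcal H\subset\mathbb R^m$ and independent uniform signs $\sigma_i$, put
$$\mathfrak R(\mathcal H)=\frac1m\,\mathbb E\sup_{h\in\mathcal H}\sum_i\sigma_ih_i .$$
A set $I\subset[m]$ is *$\upsilon$-shattered* if there are levels $t_i$ such that, for each $J\subset I$, some $h\in\mathcal H$ has $h_i\ge t_i+\upsilon$ on $J$ and $h_i\le t_i$ on $I\setminus J$. The largest size of such a set is $\mathrm{fat}(\mathcal H,\upsilon)$.

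We use symmetrization and the standard concentration and moment inequalities [Ledoux and Talagrand, 1991; Boucheron et al., 2013], together with four facts.

- **(F1) Volume bound.** A ball of radius $R$ in a $d$-dimensional normed space contains an $\eta$-net of at most $(1+2R/\eta)^d$ points.
- **(F2) Contraction.** Applying a $c$-Lipschitz function to each coordinate multiplies $\mathfrak R$ by at most $c$.
- **(F3) Dudley's integral.** For $\mu$ uniform on $[m]$,
$$\mathfrak R(\mathcal H)\le \frac C{\sqrt m}\int_0^\infty\sqrt{\log\mathcal N(\mathcal H,\upsilon,\mu)}\,d\upsilon .$$
- **(F4)** The bound (F3) remains true with $\mathrm{fat}(\mathcal H,\upsilon)$ in place of $\log\mathcal N$ [Rudelson and Vershynin, 2006, Theorem 1.2]. Only the deep model uses this.

### 3.2 Adversarial Metric Learning

Let $(x_i,y_i)_{i\le n}$ be an i.i.d. sample with $x_i\in\mathbb R^d$ and $n\ge2$, and let $m=\lfloor n/2\rfloor$. Put $D_f(x,x')=\|f(x)-f(x')\|_2^2$. Let $\tau=1$ for a pair with equal labels and $\tau=-1$ otherwise. Given a $\xi$-Lipschitz loss $\ell$, the adversarial loss of $f$ on a pair is
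$$\max_{\|\theta\|_r,\|\theta'\|_r\le\varepsilon}\ell\big(\tau(1-D_f(x+\theta,x'+\theta'))\big).$$
As in Wen et al., it is assumed to lie in $[0,1]$. Its expectation is $\widetilde{\mathcal E}(f)$, and its average over the $n(n-1)$ sample pairs is $\widetilde{\mathcal E}_n(f)$. There are two models.

- **Linear:** $f(x)=(\langle w_k,x\rangle)_{k\le d'}$ with $\sum_k\|w_k\|_p\le\Lambda$.
- **Deep:** $f(x)=W^L\rho(\cdots\rho(W^1x))$ with $\|W^l\|_\sigma\le s_l$ and $\|W^l\|_F\le b_l$, where $\rho$ is $1$-Lipschitz and acts coordinatewise. The constraints are Euclidean, so here $p=2$. We put $\Lambda=\prod_ls_l$.

Let $\kappa=\max(1,d^{1-1/p-1/r})$, so that $\|x\|_{p^*}\le\kappa\|x\|_r$. For a radius $a\ge0$, define
$$M=\xi\Lambda^2\kappa^2(a+\varepsilon)^2,\qquad B=\max\{1,\ 16n\xi\Lambda^2\kappa^2\varepsilon(a+\varepsilon)\}.$$
In high-probability statements, $a=\|X\|_{r,\infty}=\max_i\|x_i\|_r$. Finally, put
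$$c_n(\delta)=3\sqrt{\frac{\log(2/\delta)}{2n}}+\frac8{n^{3/2}}.$$

**The statements to be proved.** With probability at least $1-\delta$, for all $f$, the gap $\widetilde{\mathcal E}(f)-\widetilde{\mathcal E}_n(f)$ is at most
$$c_n(\delta)+C\frac{M\log n}{\sqrt n}\sqrt{\log\big(4\lceil32nM+1\rceil nB^d+1\big)}\tag{1}$$
in the linear model, and at most
$$c_n(\delta)+C\frac{ML^2\log n}{\sqrt n}\sum_l\frac{b_l^2}{s_l^2}\sqrt{\log\big(N_0n\hat hB^d+1\big)}\tag{2}$$
in the deep model. Here $\hat h$ is the largest width, and $N_0\ge1$ is an explicit integer whose value we do not need. These are Theorems 3 and 5 of Wen et al. with the following corrections.

1. The printed denominator is $n$. It must be $\sqrt n$, which is also the rate announced in their abstract.
2. The factor $\kappa$ is printed unsquared. Since $D_f$ is quadratic, we square it in $M$ and $B$. The square is unavoidable in $M$, and $B$ enters only through a logarithm. Nothing changes when $1/p+1/r\ge1$.
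3. We keep $B\ge1$, as their Remarks 3 and 6 implicitly do.
4. When $B\le2$, the bound (1) is claimed only for $1<p\le2$, with a constant depending on $p$. For every other $p$ it fails at $\varepsilon=0$.

From now on, $\mathcal L_{adv}\subset\mathbb R^m$ is the set of adversarial loss vectors on $m$ arbitrary labelled pairs whose inputs have $\ell_r$-norm at most $a$. If $M=0$ it is a single point, so we assume $M>0$ when estimating it. Appendix A proves the next two routine lemmas.

**Lemma 1.** *Let $K$ be a nonnegative function such that $\mathfrak R(\mathcal L_{adv})\le K(a)+\frac1{2n}$ for every $a$ and every choice of pairs. With probability at least $1-\delta$, for all $f$,*
$$\widetilde{\mathcal E}(f)-\widetilde{\mathcal E}_n(f)\le c_n(\delta)+2K(\|X\|_{r,\infty}).$$

**Lemma 2.** *There is a set $\Theta$ of at most $B^{4d}$ perturbation pairs such that the class $\mathcal L_\Theta$, obtained by maximizing over $\Theta$ only, satisfies*
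$$\mathfrak R(\mathcal L_{adv})\le\mathfrak R(\mathcal L_\Theta)+\frac1{2n}.$$
*If $B\le2$, one may take $\Theta=\{(0,0)\}$.*

**Remark 1.** Lemma 2 is the discretization idea of Mustafa et al. (2022), and the linear proof uses only its case $\Theta=\{(0,0)\}$. Theorem 1 of Wen et al. is the same triangle inequality. If rounding to a net changes losses by at most $3\upsilon/4$, then two losses that are within $\upsilon/4$ on the net have maxima within $\upsilon$.

## 4 The Generalization Bounds

### 4.1 Linear Metric Learning Model

The constraint on the columns is a sum of norms, while $D_f$ is a sum of squares. Small columns therefore contribute little, and large columns are few. This gives the following cover (Appendix B.1).

**Theorem 1.** *In the linear model, for $1\le p\le\infty$ and $0<t<1$,*
$$\log\mathcal N_\infty(\mathcal L_{adv},16Mt)\le\frac dt\log\frac4t .$$
*For $t\ge1$, one center suffices.*

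The square root of this entropy is integrable at zero, which leads to the linear bound (Appendix B.2).

**Theorem 2.** *In the linear model, with probability at least $1-\delta$, for all $f$,*
$$\widetilde{\mathcal E}(f)-\widetilde{\mathcal E}_n(f)\le c_n(\delta)+CM\sqrt{\frac{d_*}n},$$
*where $d_*=\min(d,p^*)$ if $B\le2$ and $1<p\le2$, and $d_*=d$ otherwise.*

**Remark 2.** Theorem 2 implies (1). Indeed, the logarithm under the root in (1) always exceeds $1$, and it exceeds $d\log2$ when $B>2$.

### 4.2 Deep Metric Learning Model

We begin with one neuron. Let $\Phi$ consist of the $1$-Lipschitz functions that vanish at $0$ and are constant on $(-\infty,-1]$ and on $[1,\infty)$. For a vector function $z$, put
$$T(z)=\{\phi(\langle w,z\rangle):\phi\in\Phi,\ \|w\|_2\le1\}.$$

**Lemma 3.** *If $\|z\|_\mu\le1$, there are sets $T_0,T_1,\ldots\subset L_2(\mu)$ with $\log|T_k|\le C4^k$ such that every $g\in T(z)$ satisfies*
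$$\sum_{k\ge0}2^k\operatorname{dist}(g,T_k)\le10 .$$

Fix $\beta_1,\dots,\beta_L\ge1$ and $\beta_{L+1}=1$. Let $\mathcal U$ consist of the scalar functions $F_{L+1}$ on a Euclidean unit ball that are given by
$$F_1(x)=V^1x,\qquad F_{l+1}=V^{l+1}\rho_l(F_l),\qquad\|V^l\|_\sigma\le1,\quad\|V^l\|_F\le\beta_l .$$
Each coordinate of $\rho_l$ applies its own $1$-Lipschitz function vanishing at $0$. Widths and activations may vary within $\mathcal U$.

**Theorem 3.** *For every finitely supported $\mu$ and every $\upsilon>0$,*
$$\log\mathcal N(\mathcal U,\upsilon,\mu)\le\frac{CL^2}{\upsilon^2}\sum_{l=1}^L\beta_l^2\beta_{l+1}^2 .$$

The next lemma shows that such $L_2$ covers are enough to control a maximum.

**Lemma 4.** *Let $\mathcal G$ be a class of functions $[m]\times\Theta\to[-1,1]$, with $\Theta$ finite. Suppose that $\Gamma\ge1$ and that $\log\mathcal N(\mathcal G,\upsilon,\mu)\le\Gamma/\upsilon^2$ for all $\mu$ and $\upsilon$. Then $\mathcal H=\{(\max_\theta g(i,\theta))_{i\le m}:g\in\mathcal G\}$ satisfies*
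$$\mathfrak R(\mathcal H)\le C\log(2m)\sqrt{\frac{\Gamma\log(2m|\Theta|)}m}.$$

**Theorem 4.** *In the deep model, with probability at least $1-\delta$, for all $f$,*
$$\widetilde{\mathcal E}(f)-\widetilde{\mathcal E}_n(f)\le c_n(\delta)+C\frac{ML\log n}{\sqrt n}\sum_l\frac{b_l^2}{s_l^2}\sqrt{\log(nB^d)} .$$

Appendix C proves these four statements in order.

**Remark 3.** Theorem 4 implies (2). It has $L$ in place of $L^2$, and $N_0$ and $\hat h$ are absent. It does not require $\rho(0)=0$.

## 5 Counterexamples

In this section all labels are equal, $\varepsilon=0$, $d'=1$, and $\delta$ is fixed.

**The rate and the case $p>2$.** Let $x=\pm(e_0+e_i)\in\mathbb R^{2n+1}$, where the sign and $i\in[2n]$ are uniform and independent. Put $\gamma=n^{-1/p}$, $\Lambda=2$ and $\ell(1-D)=\min\{1,(D-4)_+/\gamma\}$. Given any sample, choose a set $J$ of $n$ unseen indices and let
$$w=e_0+\gamma\sum_{i\in J}e_i .$$
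Then $\|w\|_p\le2$, and the empirical risk is $0$. A fresh pair with opposite signs and first index in $J$ has loss $1$. The gap is therefore at least $1/4$.

For $r=1$ we have $M=16n^{1/p}$. At $p=2$, the printed bound with denominator $n$ tends to $0$, so it is false. The same holds for the deep bound, which covers this class with $L=1$. For $p>2$, even (1) tends to $0$.

**The factor $\kappa$.** Take $p=2$ and $r=\infty$ in the same example. Replace each coordinate of $x$ and $w$ by $k$ copies divided by $\sqrt k$. The gap is unchanged, but $\kappa a^2=\sqrt{(2n+1)/k}\to0$ as $k\to\infty$. So $\kappa$ cannot replace $\kappa^2$ in $M$.

**The case $p=1$.** Let $x$ be uniform on $\{\pm1\}^d$ with $d=4^n$. Take $r=\infty$, $\Lambda=1$ and $\ell(1-D)=\min(1,D_+/4)$. With probability tending to $1$, some coordinate $j$ is constant on the sample. Then $w=e_j$ has gap $1/2$, while (1) tends to $0$.

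## 6 Conclusions

Both corrected forms of the $n^{-1/2}$ bound hold, in sharper versions, without a supremum-norm estimate on an enlarged sample. The linear case reduces to thresholding columns. The deep case reduces to one sampling step and one counting step. We do not know whether the logarithms in Theorem 4 are necessary.

## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 1

Put $u=\sqrt{\log(2/\delta)/(2n)}$. The gap is at most $1$, so we may assume $u<1/3$. Then $n\ge4$ and $n/m\le5/2$.

We first remove the dependence on the random radius. Let $a_0$ be the least number with $\mathbb P(\|x\|_r>a_0)\le2u^2$. Then $\mathbb P(\|x\|_r\ge a_0)\ge2u^2$, so $\|X\|_{r,\infty}\ge a_0$ except with probability $e^{-2nu^2}=\delta/2$.

Set the loss to zero on pairs that have an input of norm above $a_0$. This lowers the expected risk by at most $4u^2$ and does not raise the empirical risk. The gap is thus at most $4u^2+Z$, where $Z$ is the supremum of the truncated gap.

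The average over all pairs equals the mean, over permutations $\pi$, of the average over the $m$ disjoint pairs $(\pi(i),\pi(m+i))$. Hence $Z$ is at most the mean of the corresponding suprema $Z_\pi$, which all have the same law. Jensen's inequality and the bounded differences inequality give
$$\mathbb E e^{\lambda(Z-\mathbb EZ_{\rm id})}\le e^{\lambda^2/(8m)}\qquad(\lambda>0).$$
So $Z\le\mathbb EZ_{\rm id}+u\sqrt{n/m}$ except with probability $\delta/2$.

By Jensen's inequality, replacing the zeroed pairs by pairs of zero inputs cannot lower a Rademacher average. Symmetrization therefore gives $\mathbb EZ_{\rm id}\le2K(a)+1/n$ for every $a\ge a_0$. The claim follows from
$$4u^2+u\sqrt{5/2}\le2.92u,\qquad\frac1n\le\frac1{32\sqrt n}+\frac8{n^{3/2}}\le0.08u+\frac8{n^{3/2}}.\qquad\square$$

### A.2 Proof of Lemma 2

In both models, $\|f(x)-f(x')\|_2\le\Lambda\kappa\|x-x'\|_r$. Thus $\sqrt{D_f}\le2\Lambda\kappa(a+\varepsilon)$ on perturbed pairs. Moving each perturbation by at most $\eta=2\varepsilon/B$ changes $\sqrt{D_f}$ by at most $2\Lambda\kappa\eta$. It therefore changes the loss by at most
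$$8\xi\Lambda^2\kappa^2(a+\varepsilon)\eta\le1/n .$$

Let $\Theta$ consist of all pairs from an $\eta$-net of the perturbation ball. If $B\le2$, the net can be $\{0\}$. Otherwise (F1) gives a net with at most $(1+B)^d\le B^{2d}$ points. Restricting to $\Theta$ lowers each maximum by an amount in $[0,1/n]$. Since each sign is positive with probability $1/2$, this lowers $\mathfrak R$ by at most $1/(2n)$. $\square$

## Appendix B: Proofs for the Linear Model

Write $v_k=w_k/\Lambda$ and $z=(x+\theta-x'-\theta')/(2\kappa(a+\varepsilon))$. Then
$$\sum_k\|v_k\|_p\le1,\qquad\|z\|_{p^*}\le1,\qquad\xi D_f=4M\sum_k\langle v_k,z\rangle^2 .$$

### B.1 Proof of Theorem 1

Delete every column with $\|v_k\|_p\le t$. This changes its term $\langle v_k,z\rangle^2$ by at most $t\|v_k\|_p$. Fewer than $1/t$ columns remain, and none if $t\ge1$. Round each of them to a $t$-net of the unit $\ell_p$-ball. This changes its term by at most $t(2\|v_k\|_p+t)\le3t\|v_k\|_p$. Summing over $k$, the loss changes by at most $16Mt$ for every perturbation, and hence so does its maximum. For $t<1$, (F1) bounds the number of possible outcomes by $((3/t)^d+1)^{1/t}\le(4/t)^{d/t}$. $\square$

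### B.2 Proof of Theorem 2

By Theorem 1 and (F3),
$$\mathfrak R(\mathcal L_{adv})\le CM\sqrt{\frac dm}\int_0^1\sqrt{\frac{\log(4/t)}t}\,dt\le CM\sqrt{\frac dm}.$$

Now suppose that $B\le2$ and $1<p\le2$. Take $\Theta=\{(0,0)\}$ in Lemma 2, and let $z_i$ be the value of $z$ on the $i$-th unperturbed pair. Then
$$m\,\mathfrak R(\mathcal L_\Theta)\le4M\,\mathbb E\sup_{\|v\|_p\le1}\sum_i\sigma_i\langle v,z_i\rangle^2\le8M\,\mathbb E\Big\|\sum_i\sigma_iz_i\Big\|_{p^*}\le8M\sqrt{p^*m}.$$
The first step uses (F2) and $\sum_k\|v_k\|_p^2\le1$. The second uses (F2) for the square on $[-1,1]$. The third is the inequality $\mathbb E\|\sum_i\sigma_iz_i\|_q\le(q\sum_i\|z_i\|_q^2)^{1/2}$ for $2\le q<\infty$, which follows from the Khintchine and Minkowski inequalities.

Since $m\ge n/3$, Lemma 1 completes the proof. $\square$

## Appendix C: Proofs for the Deep Model

### C.1 Proof of Lemma 3

Rotate $z$ so that its coordinates are orthogonal in $L_2(\mu)$ with nonincreasing norms, and pad it with zeros. For $j\ge0$, let $\alpha_j=\|z_{4^j}\|_\mu$, and let $w^{(j)}$ be the block of $w$ with indices in $[4^j,4^{j+1})$. Monotonicity gives $\sum_j4^j\alpha_j^2\le4/3$.

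Define $T_k$ as the set of outcomes of the following rounding of $\phi(\langle w,z\rangle)$.

- Discard the blocks $j>k$.
- For $j\le k$, round the direction of $w^{(j)}$ to a $4^{j-k}$-net of the unit ball, and round its length down to a multiple of $4^{-k}$.
- Round $\phi$ to a uniform $4^{-k}$-net of $\Phi$. Piecewise linear functions on a grid give such a net of size $e^{C4^k}$.

By (F1),
$$\log|T_k|\le C4^k+C\sum_{j\le k}\big(4^j(k-j+1)+k+1\big)\le C4^k .$$
The rounding error is at most
$$4^{-k}+\sum_j\alpha_j\big(4^{-k}+\|w^{(j)}\|_2\min(1,4^{j-k})\big).$$
Since $\sum_k2^k\min(1,4^{j-k})\le3\cdot2^j$, the Cauchy–Schwarz inequality gives
$$\sum_k2^k\operatorname{dist}(g,T_k)\le2+2\sum_j\alpha_j+3\sum_j2^j\alpha_j\|w^{(j)}\|_2\le2+\tfrac83+\sqrt{12}<10.\qquad\square$$

### C.2 Proof of Theorem 3

All layers have Euclidean norm at most $1$ at every input, so we may assume $\upsilon<1$. Put $\eta=\upsilon/(2L)$. We construct finite sets $Z_l$ of vector functions with $\|z\|_\mu\le1$ and the following property. For every network there are $z\in Z_l$ and a matrix $A$ such that
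$$\|A\|_F\le29\beta_l,\qquad\|F_l-Az\|_\mu\le(l-1)\eta.\tag{3}$$
Only the functions $z$ are counted, never the matrices $A$. For $l=1$, take $z(x)=x$ and $A=V^1$. Now assume (3) for some $l\le L$.

**Expansion.** Let $t_j$ be the sum of the Euclidean norms of the $j$-th rows of $A$ and $V^l$. Then $\|t\|_2\le30\beta_l$. The $j$-th coordinate of $F_l$ lies in $[-t_j,t_j]$, so we may make its activation constant beyond each endpoint without changing the network. Then $g=\rho_l(Az)$ satisfies
$$g_j\in t_jT(z),\qquad\|g\|_\mu\le2,\qquad\|F_{l+1}-V^{l+1}g\|_\mu\le(l-1)\eta .$$

Take the sets $T_k$ of Lemma 3 for $z$, and let $g_{jk}$ be a point of $t_jT_k$ nearest to $g_j$. Let $k_0$ be the least integer with $2^{k_0}\ge300\beta_l$. Put $\Delta_{jk_0}=g_{jk_0}$, and $\Delta_{jk}=g_{jk}-g_{j,k-1}$ for $k>k_0$. By Lemma 3,
$$g_j=\sum_{k\ge k_0}\Delta_{jk},\qquad\sum_{k\ge k_0}2^k\|\Delta_{jk}\|_\mu\le2^{k_0}\|g_j\|_\mu+30t_j .$$
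Let $u_j$ be the columns of $V^{l+1}$, and put $c_{jk}=\|u_j\|_2\|\Delta_{jk}\|_\mu$. Then $V^{l+1}g=\sum_{j,k}u_j\Delta_{jk}$, and Cauchy–Schwarz gives
$$\sum_{j,k}2^kc_{jk}\le S:=5\cdot2^{k_0}\beta_{l+1}\le3000\beta_l\beta_{l+1}.\tag{4}$$

**Sampling.** Put $\lambda=4S/\eta^2$. Keep each nonzero term $u_j\Delta_{jk}$ independently with probability $q_{jk}=\min(1,\lambda2^{-k}c_{jk})$, and divide it by $q_{jk}$ if it is kept. By (4):

- the expected squared error of the sum is $\sum c_{jk}^2(1/q_{jk}-1)\le S/\lambda$;
- the expected sum of $4^k$ over the kept terms is at most $\lambda S$;
- the expected sum of the norms of the kept, rescaled terms is $\sum c_{jk}\le5\beta_{l+1}$.

By Markov's inequality, some outcome meets all three bounds within a factor $4$. Write its sum as $\sum_{i\le N}v_ie_i$, where each $v_i$ is a nonzero vector and $e_i$ is a normalized $\Delta_{jk}$ of level $k_i$. Then
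$$\Big\|V^{l+1}g-\sum_iv_ie_i\Big\|_\mu\le\eta,\qquad\sum_i4^{k_i}\le\frac{16S^2}{\eta^2},\qquad\sum_i\|v_i\|_2\le R:=20\beta_{l+1}.$$

**Counting.** Put $n_i=\lceil N\|v_i\|_2/R\rceil$, so that $\sum_in_i\le2N$. Let $z'$ have coordinates $e_i\sqrt{n_i/(2N)}$, and let $A'$ have columns $v_i\sqrt{2N/n_i}$. If $N=0$, take both to be zero. Then
$$A'z'=\sum_iv_ie_i,\qquad\|z'\|_\mu\le1,\qquad\|A'\|_F^2\le2R\sum_i\|v_i\|_2\le(29\beta_{l+1})^2 .$$
This is (3) for $l+1$.

Normalization cancels the factor $t_j$, so $e_i$ is a normalized element of $T_{k_0}$ or of $T_{k_i}-T_{k_i-1}$. Given $z$, it is specified by $k_i$ in unary and $C4^{k_i}$ further bits. The integers $n_i$ take at most $2N$ bits in unary, and $N\le\sum_i4^{k_i}$. Hence the set $Z_{l+1}$ of all possible $z'$ satisfies
$$\log|Z_{l+1}|\le\log|Z_l|+C\beta_l^2\beta_{l+1}^2/\eta^2 .$$

**Output.** At $l=L+1$, the matrix $A$ is a row of norm at most $29$. Clipping $Az$ to $[-29,29]$ gives an element of $29T(z)$ within $\upsilon/2$ of $F_{L+1}$. Let $k$ be the least integer with $290\cdot2^{-k}\le\upsilon/2$. By Lemma 3, the sets $29T_k$ attached to the functions $z\in Z_{L+1}$ together cover $\mathcal U$ at scale $\upsilon$. This adds $C/\upsilon^2$ to the logarithm of the count, and the theorem follows. $\square$

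### C.3 Proof of Lemma 4

Suppose that $\mathcal H$ $\upsilon$-shatters a set $I$ of size $N\ge1$ with levels $t_i$. Necessarily $\upsilon\le2$. For each nonempty $J\subset I$, choose a witness $g_J\in\mathcal G$ and define, on $I\times\Theta$,
$$\psi_J(i,\theta)=\min\{1,(g_J(i,\theta)-t_i)_+/\upsilon\}.$$
For each $i\in J$ pick a maximizer $\theta$ of $g_J(i,\cdot)$, and let $\nu_J$ be uniform on the resulting points $(i,\theta)$. Since $\psi_J(i,\cdot)=0$ for $i\notin J$,
$$\int\psi_J\,d\nu_J=1,\qquad\int\psi_J\,d\nu_{J'}\le\frac{|J\cap J'|}{|J'|}.\tag{5}$$

In every $L_2(\mu)$, the family of all $\psi_J$ has a $1/40$-cover by at most $\exp(1600\Gamma/\upsilon^2)$ functions with values in $[0,1]$. Draw $s$ independent points from any one measure $\nu_J$. By symmetrization and Massart's finite-class bound, the expected largest deviation between empirical and true means over the family is at most
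$$\frac1{20}+2\sqrt{\frac{2(\log2+1600\Gamma/\upsilon^2)}s}.$$
This is at most $1/10$ for a suitable $s=\lceil C\Gamma/\upsilon^2\rceil$. Assign to each $J$ one list of $s$ points that achieves this accuracy.

If $J$ and $J'$ receive the same list, then $\nu_J$ and $\nu_{J'}$ agree within $1/5$ on the family. By (5), both $|J'\setminus J|$ and $|J\setminus J'|$ are then at most $N/5$. By Hoeffding's inequality, at most $2^Ne^{-N/50}$ sets lie within Hamming distance $2N/5$ of a given set. Counting lists gives
$$2^N-1\le(m|\Theta|)^s\,2^Ne^{-N/50}.$$
Hence $\mathrm{fat}(\mathcal H,\upsilon)\le C\Gamma\upsilon^{-2}\log(2m|\Theta|)$. Insert this in (F4) for $m^{-1/2}\le\upsilon\le2$, and use $\mathrm{fat}\le m$ below that range. $\square$

### C.4 Proof of Theorem 4

If $s_l>b_l$, lowering $s_l$ to $b_l$ preserves the class and does not increase the bound. So assume $s_l\le b_l$, and put $\beta_l=\sqrt2\,b_l/s_l$. On a perturbed pair, let
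$$v=\frac{f(x+\theta)-f(x'+\theta')}{2\Lambda\kappa(a+\varepsilon)},\qquad\text{so that}\qquad\|v\|_2\le1,\quad\xi D_f=4M\|v\|_2^2 .$$
We realize a fixed multiple of $\|v\|_2$ as a limit of networks in $\mathcal U$.

Put $R_l=\sqrt2\,\kappa(a+\varepsilon)s_1\cdots s_l$. Divide the input by $R_0$ and each $W^l$ by $s_l$. If a neuron in layer $l$ has pre-activation $c$ at input $0$ in the original network, give it the activation
$$t\mapsto\big(\rho(c+R_lt)-\rho(c)\big)/R_l .$$
The resulting network computes $(f(x)-f(0))/R_L$.

Run two copies side by side on the point $(x+\theta,x'+\theta')/R_0$, which lies in the unit ball. As the $L$-th matrix use $Q[W^L,-W^L]/(\sqrt2s_L)$, where $Q$ has $N$ rows and $\|Q\|_\sigma\le1$. Then apply absolute values and the row $N^{-1/2}(1,\dots,1)$. This network belongs to $\mathcal U$, and its output is $N^{-1/2}\|Qv\|_1$.

Take $Q=G/\|G\|_\sigma$, where $G$ has independent standard Gaussian entries. By the law of large numbers, $G^TG/N\to I$ and $\|Gv\|_1/N\to\sqrt{2/\pi}\,\|v\|_2$ almost surely as $N\to\infty$. So on any finite set of inputs, $\sqrt{2/\pi}\,\|v\|_2$ lies in the closure of $\mathcal U$. Theorem 3 also covers this closure.

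Now take $\Theta$ from Lemma 2, and let $\mathcal G$ consist of the functions
$$\frac{\ell(\tau_i(1-D_f))-\ell(\tau_i)}{4M}\qquad\text{on }[m]\times\Theta .$$
They take values in $[-1,1]$, and for each $i$ they are a fixed $2$-Lipschitz function of $\|v\|_2$. By Theorem 3, Lemma 4 applies with $\Gamma=CL^2(\sum_lb_l^2/s_l^2)^2$. Since $\log(2m|\Theta|)\le4\log(nB^d)$, we obtain
$$\mathfrak R(\mathcal L_\Theta)=4M\,\mathfrak R(\mathcal H)\le C\frac{ML\log n}{\sqrt n}\sum_l\frac{b_l^2}{s_l^2}\sqrt{\log(nB^d)} .$$
Lemmas 2 and 1 complete the proof. $\square$
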